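\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
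\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Sample Complexity of\\ Multi-Observation Revealing POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many episodes are needed to learn a Partially Observable Markov Decision Process (POMDP) when every visited latent state emits $k$ observations, all but one of them in hindsight. For $(\alpha,k)$-multi-observation revealing POMDPs with $S$ states, $A$ actions and $O$ observations, Guo et al.\ (2023) showed that $(S^3A^2+S^2AO)/(\alpha^2\eps^2)$ episodes suffice, up to horizon and logarithmic factors. We show that the second term is nearly unimprovable and that the first can be reduced. Our main result is a lower bound of order $S^{2-2/k}AO/(\alpha^2\eps^2)$, for $2\le k\lesssim\log S/\log\log S$, $O\gtrsim S^{1+1/k}$ and small $\alpha$. The best previous lower bound for single-step revealing POMDPs is of order $SA\sqrt O/(\alpha^2\eps^2)$. We also give an algorithm that needs only $S^2A(S+O)/(\alpha^2\eps^2)$ episodes, which is new even for $k=1$. The two bounds are within a factor $S^{2/k}$ of each other, and they meet at $S^2AO/(\alpha^2\eps^2)$ when $k$ is of order $\log S/\log\log S$.
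\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment may need exponentially many episodes to find a good policy~\cite{KAL16}. Polynomial guarantees for POMDPs therefore rest either on structure, such as the revealing condition on the emission matrices~\cite{JKKL20,LCSJ22}, or on richer feedback, such as disclosure of the latent states after each episode~\cite{LADZ23}.

Guo, Chen, Wang, Xiong, Wang and Bai~\cite{Guo23} combine the two. In their feedback model, each visited state emits $k-1$ further independent observations once the episode is over. They call a POMDP $(\alpha,k)$-MO-revealing if the law of the $k$ observations determines the law of the state with condition number $1/\alpha$. Up to horizon and logarithmic factors, their $k$-OMLE algorithm finds an $\eps$-optimal policy within
\begin{equation}\label{eq:old}
\frac{dA\log\mathcal N}{\alpha^2\eps^2}
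\qquad\text{and}\qquad
\frac{S^3A^2+S^2AO}{\alpha^2\eps^2}
\end{equation}
episodes, for rank-$d$ model classes of covering number $\mathcal N$ and for tabular models respectively~\cite[Theorems 5 and 6]{Guo23}.

The tabular rate multiplies the number $SA$ of places to explore by the number $S^2A+SO$ of parameters. One might expect this to be wasteful, because an explorer only has to \emph{test} whether a place holds something new, and testing is usually much cheaper than learning. Indeed, the best known lower bound for $k=1$ is $SA\sqrt O/(\alpha^2\eps^2)$~\cite{CWXMB23}, where $\sqrt O$ is the cost of uniformity testing. We show that with multiple observations the learner can be forced to pay for nearly all $SO$ emission parameters at each of the $SA$ places. It never has to pay for all $S^2A$ transition parameters at each place.

Our results are the following, with horizon and logarithmic factors omitted.
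\begin{itemize}[leftmargin=2em]
\item We prove that $S^{2-2/k}AO/(\alpha^2\eps^2)$ episodes are necessary for tabular $(\alpha,k)$-MO-revealing POMDPs (Section~\ref{sec:lower}). Thus the dependence on $O$ is linear already at $k=2$, and the exponent of $S$ tends to $2$ as $k$ grows.
\item The same construction shows that the low-rank rate in~\eqref{eq:old} is optimal up to a factor $k^4$, for every $k\ge2$ (Section~\ref{sec:lower}).
\item We design an algorithm, OLT, that needs $S^2A(S+O)/(\alpha^2\eps^2)$ episodes for every $k\ge1$ (Section~\ref{sec:upper}). For $O\ge S$, which always holds when $k=1$, this removes the term $S^3A^2$ altogether.
\item Together, the bounds identify the minimax rate as $S^2AO/(\alpha^2\eps^2)$ when $k$ is of order $\log S/\log\log S$ (Corollary~\ref{cor:tight}).
\end{itemize}

\subsection{Related Work}

\paragraph{Upper bounds for revealing POMDPs}
The rates in~\eqref{eq:old} come from optimistic maximum likelihood~\cite{LCSJ22}, as analyzed by Chen, Bai and Mei~\cite{CBM23}. To our knowledge they have remained the best available in $(S,A,O,\alpha,\eps)$, also for $k=1$. Our algorithm replaces the likelihood by moment tests. It borrows the value link functions of~\cite{USLKS22}, the adversarial form of the squared Bellman error~\cite{ASM08,JLM21}, the use of history features as instruments~\cite{HDG15}, and the log-determinant potential~\cite{DHK08}. Its random batch sizes are in the spirit of Levin's work investment strategy (see~\cite{Gol17}).

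\paragraph{Lower bounds for revealing POMDPs}
The closest work is that of Chen, Wang, Xiong, Mei and Bai~\cite{CWXMB23}. Under standard feedback they prove lower bounds of order $SA\sqrt O/(\alpha^2\eps^2)$ for single-step and $(S^{3/2}+SA)A^{m-1}\sqrt O/(\alpha^2\eps^2)$ for $m$-step revealing POMDPs. We keep their outer architecture: a tree~\cite{DMKV21} followed by a combination lock~\cite{KAL16}, analyzed by Ingster's second moment method~\cite{IS03}. Their lock contains the uniformity testing instance of~\cite{Pan08}. Ours contains a new testing problem, built from tuples that are i.i.d.\ given the state. We know of no earlier lower bound designed for $k$-MO-revealing POMDPs with $k\ge2$.

\paragraph{Grouped samples and distribution testing}
The $k$-th tensor powers of $k+2$ collinear distributions are linearly dependent. This fact underlies the non-identifiability results of~\cite{RSS14,VS19} and Proposition~3 of~\cite{Guo23}. We use it to attenuate a signal by a prescribed factor. Hiding informative collisions among uninformative ones is an idea from lower bounds for closeness testing~\cite{BFRSW13}.

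\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tO$ hides logarithmic factors. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order.

\paragraph{POMDPs with multiple observations}
A POMDP has horizon $H$ and spaces $\cS,\cA,\cO$ of sizes $S,A,O$. The initial law $d_0$ and the rewards $r_h:\cO\to[0,1]$ are known. The parameter $\theta=(\TT_h,\OO_h)_{h\le H}$ is unknown. At step $h$ the agent sees $o_h\sim\OO_h(\cdot|s_h)$, earns $r_h(o_h)$ and picks $a_h$, and then $s_{h+1}\sim\TT_h(\cdot|s_h,a_h)$. A policy chooses $a_h$ from $o_h$ and $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$.

Under \emph{$k$-MOMDP feedback}~\cite{Guo23}, the learner receives after the episode a tuple $y_h\in\cO^k$ for each $h$. Its first entry is $o_h$, and the others are fresh independent draws from $\OO_h(\cdot|s_h)$. Let $\OO_h^{\otimes k}\in\R^{\cO^k\times\cS}$ be the matrix whose column $s$ is $\OO_h(\cdot|s)^{\otimes k}$.

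\begin{definition}[\cite{Guo23}]
For $\alpha\in(0,1]$, a POMDP is $(\alpha,k)$-MO-revealing if each $\OO_h^{\otimes k}$ has a left inverse $\OO_h^{\otimes k+}$ with $\|\OO_h^{\otimes k+}\|_{1\to1}\le1/\alpha$.
\end{definition}

\paragraph{Learning goal}
Let $V_\theta(\pi)$ be the expected total reward of $\pi$ in model $\theta$. An algorithm \emph{$\eps$-learns} a class in $T$ episodes if, for every true model $\theta^*$ in the class, it uses at most $T$ episodes of $k$-MOMDP feedback and with probability at least $3/4$ returns $\widehat\pi$ with $V_{\theta^*}(\widehat\pi)\ge\max_\pi V_{\theta^*}(\pi)-\eps$. Throughout, $\eps\in(0,1]$. As in Theorems 5 and 6 of~\cite{Guo23}, the feedback and the revealing condition use the same $k$. Sample counts in the convention of that paper are our episode counts times $kH$.

\section{Lower Bounds for $k$-MO-revealing POMDPs}\label{sec:lower}

\subsection{Main Results}

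\begin{theorem}[Lower bound for tabular POMDPs]\label{thm:tab}
There are absolute constants $c,C>0$ such that the following holds. Let $k,A\ge2$ and
\[
S\ge Ck^k,\qquad O\ge CS^{1+1/k}\log S,\qquad H\ge C\log\frac{SAO}{\alpha\eps},\qquad \alpha\le c\min\{8^{-k},H^{-1}\}.
\]
Any algorithm that $\eps$-learns all $(\alpha,k)$-MO-revealing POMDPs of size $(S,A,O,H)$ in $T$ episodes has
\[
T\ \ge\ \frac{c}{\log^4S}\cdot\frac{S^{2-2/k}AO}{\alpha^2\eps^2}.
\]
\end{theorem}

The condition on $H$ keeps the bound below the cost of trying all action sequences. The single-step bound of~\cite{CWXMB23} has a similar cap, and it also assumes $\alpha\lesssim1/H$.

\begin{theorem}[Lower bound for low-rank POMDPs]\label{thm:lr}
There are absolute constants $c,C>0$ such that the following holds. Let $k,d,A\ge2$ and
\[
\log\mathcal N\ge C(8^k+H\log A),\qquad H\ge C\log\frac{dA\log\mathcal N}{\alpha\eps},\qquad\alpha\le c\min\{8^{-k},H^{-1}\}.
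\]
There is a class of at most $\mathcal N$ POMDPs, all $(\alpha,k)$-MO-revealing with transitions of rank at most $d$, that cannot be $\eps$-learned in fewer than $c\,dA\log\mathcal N/(k^4\alpha^2\eps^2)$ episodes.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower} from one family of instances, which we describe next.

\subsection{Hard Instances}\label{sec:construction}

Fix integers $k,q\ge2$, with $q=2$ if $k=2$, and put
\[
G=\lceil q^{k-1}/4\rceil,\qquad Q=Gq,\qquad \ell=\log(2Q),\qquad Z=\frac1{100\alpha},\qquad L=\lfloor H/3\rfloor,\qquad\eta=\frac{36\eps}{H}.
\]
Let $m$ be a multiple of $Q$ with $m\ge C_0Q\ell$, where $C_0$ is a large absolute constant. Let $D\ge2$ be a power of two. The observations are the symbols of $\cX=[m]\times[q]$, a blank $\bot$, and some \emph{private} symbols, each of which only one state can emit. We call $i$ the \emph{cell} of the symbol $(i,z)\in\cX$, and we write $u$ for the uniform law on $\cX$. Emissions do not depend on $h$.

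\paragraph{Code states}
A \emph{secret} is an array $\chi=(\chi_{g,i})_{g\in[G],i\in[m]}$ of permutations of $[q]$. For each of the $Q$ pairs $s=(g,x)\in[G]\times[q]$ there is a code state, whose emission is uniform on
\[
\cB_s=\{(i,\chi_{g,i}(x)):i\in[m]\}.
\]
The $k$-tuple of a uniformly random code state has density
\[
\Lambda_\chi(y)=\frac{q^k}{Q}\sum_s\one\{y\in\cB_s^k\}
\]
with respect to $u^{\otimes k}$. The sizes are chosen so that $k$ symbols typically identify the state, while one symbol is exactly uniform and two symbols deviate from uniform by only about $q^2/Q$ in chi-square divergence. This is the source of the exponent $2-2/k$.

\paragraph{Mask states}
Code states repeat symbols more often than $u$ does, whatever the secret is. To stop the learner from just counting repetitions, we add $Q$ mask states. Split the cells into $Q$ equal blocks, and let $u_b$ be uniform on the symbols of block $b$. Mask state $b$ emits a draw from $u$ with probability $1-1/k$, a draw from $u_b$ with probability $1/(2k)$, and its private symbol otherwise.

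\paragraph{Line states}
These states shrink the signal by a factor $Z$ without changing its shape. For $j=0,\dots,k$, line state $j$ has emission $p_j=(1-t_j)\delta_\bot+t_ju$, where $t_j=j\Delta$ and $0<\Delta\le1/(2k)$. The map $t\mapsto((1-t)\delta_\bot+tu)^{\otimes k}$ is a polynomial of degree $k$. Extrapolating it to $t=1$ gives
\begin{equation}\label{eq:lagrange}
u^{\otimes k}=\sum_{j=0}^k\kappa_j\,p_j^{\otimes k},\qquad \kappa_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i},\qquad\sum_j\kappa_j=1.
\end{equation}
At $\Delta=1/(2k)$ we have $|\kappa_j|\le\binom{2k}{k}\binom kj$, so $\sum_j|\kappa_j|\le8^k$. This sum is continuous in $\Delta$ and diverges as $\Delta\to0$. Hence, when $Z\ge8^k$, we can choose $\Delta$ so that $\sum_j(\kappa_j)_+=Z$.

Define two laws on states, with disjoint supports. The law $\nu_-$ gives mass $(\kappa_j)_+/Z$ to line state $j$. The law $\nu_+$ gives mass $(\kappa_j)_-/Z$ to line state $j$ and mass $1/(QZ)$ to each code state. By~\eqref{eq:lagrange}, the laws $P_-$ and $P_+^\chi$ of their $k$-tuples satisfy
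\begin{equation}\label{eq:signal}
P_+^\chi-P_-=Z^{-1}(\Lambda_\chi-1)\,u^{\otimes k}.
\end{equation}
We call the states in the support of $\nu_+$ \emph{live}. With $\omega=1-1/L$, set
\[
\nu_0=\omega\nu_-+L^{-1}\mathrm{Unif}(\text{masks}),\qquad \nu_1=\omega\nu_++L^{-1}\mathrm{Unif}(\text{masks}).
\]

\paragraph{Dynamics}
We add a complete binary tree with $D$ leaves and two states $\mathsf{win}$ and $\mathsf{lose}$. Each of these states always emits its private symbol. A \emph{door} is a pair of a leaf and an action. An instance is given by a secret $\chi$, a door $e$ and a password $w\in\cA^L$. An episode has four phases.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item The agent walks from the root to a leaf. The first action leads to the left child and all other actions lead to the right child. Other states, which are unreachable at such a step, move to the leftmost node of the next level.
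\item If the agent uses door $e$, the next state is drawn from $(1-\eta)\nu_0+\eta\nu_1$. In all other cases it is drawn from $\nu_0$.
\item There follow $L$ lock steps. At lock step $l<L$, the next state is drawn from $\nu_1$ if the state is live and the action is $w_l$, and from $\nu_0$ otherwise. At lock step $L$, the two outcomes are $\mathsf{win}$ and $\mathsf{lose}$ instead.
\item Afterwards $\mathsf{win}$ stays put and every other state moves to $\mathsf{lose}$.
\end{enumerate}
The symbol of $\mathsf{win}$ has reward $1$, and all other symbols have reward $0$. In total there are $2Q+2D+k+2$ states and $mq+Q+2D+2$ observations, and each transition kernel has rank at most $D$. Our family consists of all instances whose secret is \emph{regular}, a property of at least $99\%$ of secrets defined in Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:main}
Suppose that $H\ge\max\{36,\,3+3\log_2D\}$ and $\alpha\le c\min\{8^{-k},H^{-1}\}$. Then every instance of the family is $(\alpha,k)$-MO-revealing, and any algorithm that $\eps$-learns the family in $T$ episodes has
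\[
T\ge c\min\Big\{\frac{DA\cdot mG}{\ell^4\alpha^2\eps^2},\ A^L\Big\}.
\]
\end{proposition}

\paragraph{Proof by an exponential moment bound}
The proof reduces learning to testing whether a given door is the special one. The second moment of the likelihood ratio for this test is an exponential moment of a degree-$k$ statistic of two independent secrets. The statistic is convex in the overlaps $|\cB_s\cap\cB'_{s'}|$. This lets us control its upper tail by the exponential Efron--Stein inequality, at a cost that is polynomial in $k$. A cost exponential in $k$ would be too large for Corollary~\ref{cor:tight}.

\paragraph{The role of $k$}
The proposition concerns learners that receive $k$ observations per step, and the construction depends on this. With $k+1$ observations, the probability that all of them lie in $\cX$ differs between $\nu_+$ and $\nu_-$ by $Z^{-1}\prod_j(1-t_j)\ge2^{-k}/Z$. The door can then be found by counting, at a cost independent of $O$.

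\section{Sharper Algorithm: OLT}\label{sec:upper}

The confidence radius of $k$-OMLE counts all $S^2A+SO$ parameters, and the algorithm pays this radius once for each action. Our algorithm, Optimism with Local Tests (OLT), separates the two costs. It learns features of the history by a regression that involves all parameters but does not enumerate actions. It then checks all actions by tests that involve few parameters.

\subsection{Local Tests}

For each revealing emission matrix, fix one left inverse as in the definition. For $v\in\R^{\cS}$, let $g_h^\theta[v](y)=v^\top\OO_h^{\otimes k+}e_y$, using the emission of model $\theta$. Then
\[
|g_h^\theta[v]|\le\|v\|_\infty/\alpha,\qquad \E_\theta\big[g_h^\theta[v](y_h)\mid s_h=s\big]=v(s).
\]
We add a fictitious step $0$ with $s_0=1$, a constant observation, $r_0=0$, $\TT_0(\cdot|s,a)=d_0$ and $g_0^\theta[v]=v(1)$. We also put $g_{H+1}^\theta=0$.

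A \emph{local test} at step $h\in\{0,\dots,H\}$ is a pair $\xi=(a_\xi,U_\xi)$ of maps $a_\xi:\cO\to\cA$ and $U_\xi:\cO\times\cS\to[0,H-h]$. For a model $\theta$, define
\begin{align*}
v_{\theta,\xi}(s)&=\sum_o\OO_h(o|s)\Big(r_h(o)+\sum_{s'}\TT_h(s'|s,a_\xi(o))\,U_\xi(o,s')\Big)\in[0,H],\\
F_{\theta,\xi}&=g_h^\theta[v_{\theta,\xi}](y_h)-r_h(o_h)-g_{h+1}^\theta[U_\xi(o_h,\cdot)](y_{h+1}).
\end{align*}
We have $|F_{\theta,\xi}|\le B:=3H/\alpha$. Let $\rho^{\theta'}_{\theta,\xi}(s)$ be the mean of $F_{\theta,\xi}$ in model $\theta'$, when $s_h=s$ and the agent plays $a_h=a_\xi(o_h)$. Every model passes its own tests, in the sense that $\rho^\theta_{\theta,\xi}=0$. Let $b^\theta(\tau_{h-1})$ be the law of $s_h$ given $\tau_{h-1}$ in model $\theta$, chosen arbitrarily for impossible histories.

For a deterministic policy $\pi$, let $V_h^{\theta,\pi}(\tau,s)$ be its expected reward in $\theta$ from step $h$ on, given $\tau_{h-1}=\tau$ and $s_h=s$. Each history $\tau$ defines a local test $\xi_h^{\theta,\pi}(\tau)$ by
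\[
a_\xi(o)=\pi_h(\tau,o),\qquad U_\xi(o,\cdot)=V_{h+1}^{\theta,\pi}\big((\tau,o,a_\xi(o)),\cdot\big).
\]

\subsection{Algorithm and Guarantee}

\paragraph{Algorithm description}
OLT uses a finite net $\Theta^1$ of the $(\alpha,k)$-MO-revealing POMDPs and parameters $K,n,\beta,\lambda$, all specified in Appendix~\ref{app:setup}. Round $t=1,\dots,K$ has four steps.
\begin{enumerate}[leftmargin=2em]
\item \emph{Plan.} Choose $\theta^t\in\Theta^t$ and a deterministic $\pi^t$ to maximize $V_{\theta}(\pi)$, using $\Theta^1$ if $\Theta^t$ is empty. Then draw a scale $R_t\in[S]$ with $\PP(R_t\ge r)=1/r$ for $r\in[S]$.
\item \emph{Learn features.} For each $h$, repeat the following $R_tn$ times. Play $\pi^t$ to get a history $\tau'_{h-1}$, and put $\xi'=\xi_h^{\theta^t,\pi^t}(\tau'_{h-1})$. In a second episode, follow $\pi^t$ through step $h-1$ and play $a_h=a_{\xi'}(o_h)$. Let $\widehat\theta$ minimize
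\[
\sum\Big(F_{\theta^t,\xi'}-\ip{\rho^{\theta'}_{\theta^t,\xi'}}{b^{\theta'}(\tau_{h-1})}\Big)^2
\]
over $\theta'\in\Theta^1$, where the sum runs over the second episodes. Set $\phi_h^t=b^{\widehat\theta}$.
\item \emph{Explore.} For each $h$, collect a set $\cD_h^t$ of $R_tn$ episodes that follow $\pi^t$ through step $h-1$ and then take a uniformly random $a_h$.
\item \emph{Eliminate.} For $z_i\in\R^S$, let $w_i$ be $\ip{z_i}{\phi_h^i(\tau_{h-1})}$ clipped to $[-B,B]$. Let $\Theta^{t+1}$ consist of the $\theta\in\Theta^1$ such that
\begin{equation}\label{eq:conf}
\sum_{i\le t}\sum_{\cD_h^i}\Big(2A\,\one\{a_h=a_\xi(o_h)\}\,w_iF_{\theta,\xi}-\tfrac12w_i^2\Big)\le\beta
\end{equation}
for all $h$, all local tests $\xi$ at step $h$, and all $z_1,\dots,z_t$ with $\|z_i\|_2\le B/\sqrt\lambda$.
\end{enumerate}
The output is $\pi^t$ for a uniformly random $t\in[K]$.

\paragraph{Theoretical guarantee}
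The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Learning $k$-MO-revealing POMDPs by OLT]\label{thm:upper}
For all $k\ge1$, $\alpha\in(0,1]$ and $S,A,O,H$, OLT $\eps$-learns the class of tabular $(\alpha,k)$-MO-revealing POMDPs in
\[
\tO\Big(\poly(H)\cdot\frac{S^2A(S+O)}{\alpha^2\eps^2}\Big)
\]
episodes. Repetition raises the success probability to $1-\delta$ at the cost of a factor polylogarithmic in $1/\delta$.
\end{theorem}

The random scale is needed because the error of $\theta^t$ may be spread over an unknown number $r$ of feature directions. Finding them takes a batch $r$ times larger, but it also raises a log-determinant potential by order $r$. So each round with a suboptimal policy makes constant progress in expectation, while $\E R_t\le1+\log S$.

\begin{corollary}[Minimax rate]\label{cor:tight}
Let $S$ be large, $A\ge2$, $O\ge CS\log^3S$ and $\frac{\log S}{2\log\log S}\le k\le\frac{\log S}{\log\log S}$. Let $H$ and $\alpha$ be as in Theorem~\ref{thm:tab}, where now $8^{-k}=S^{-o(1)}$. Up to $\poly(H)$ and logarithmic factors, the number of episodes needed to $\eps$-learn $(\alpha,k)$-MO-revealing POMDPs is
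\[
\frac{S^2AO}{\alpha^2\eps^2}.
\]
\end{corollary}

Indeed, in this range $k^k=o(S)$ and $S^{1/k}\le\log^2S$, so Theorems~\ref{thm:tab} and~\ref{thm:upper} both apply and match.

\section{Conclusion}

We proved a lower bound and an improved upper bound for $k$-MO-revealing POMDPs. In the range of Theorem~\ref{thm:tab} they agree in $A$, $O$, $\alpha$ and $\eps$, and they also agree in $S$ when $k$ is of order $\log S/\log\log S$. Several cases remain open. For fixed $k\ge2$ the bounds differ by $S^{2/k}$. Theorem~\ref{thm:tab} does not cover $k=1$, $O<S$, large $\alpha$, or learners that draw more than $k$ observations per step. We have not optimized the dependence on $H$, and OLT, like $k$-OMLE, is not computationally efficient.

\appendix

\section{Technical Lemmas}

\begin{lemma}[Exponential Efron--Stein inequality]\label{lem:es}
Let $Y$ be a bounded function of finitely many independent variables. Let $Y^{(i)}$ be its value after the $i$-th variable is resampled, and let $\mathcal V=\sum_i\E'(Y-Y^{(i)})_+^2$, where $\E'$ averages over the resampling only. Then $\E e^{t(Y-\E Y)}\le\E e^{2t^2\mathcal V}$ for all $t>0$.
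\end{lemma}
This is Theorem~2 of~\cite{BLM03}, with its parameters set to $\lambda=t$ and $\theta=1/(2t)$.

\begin{lemma}[Matrix Chernoff bound~\cite{Tro12}]\label{lem:chernoff}
Let $M_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $m=\|\sum_i\E M_i\|$. Then $\PP(\|\sum_iM_i\|\ge6m)\le d\,2^{-6m/b}$.
\end{lemma}

\begin{lemma}\label{lem:freedman}
(a) Let $X_j$ be adapted with $|X_j|\le b$, and let $0<t\le1/(2b)$. With probability at least $1-\delta$, for all $N$,
\[
\Big|\sum_{j\le N}(X_j-\E_{j-1}X_j)\Big|\le t\sum_{j\le N}\E_{j-1}X_j^2+\frac{\log(2/\delta)}t.
\]
(b) Let $\widehat f$ be the least squares fit to $N$ i.i.d.\ samples over a finite class $\mathcal F$ that contains the regression function $f^*$. Suppose that the responses and all functions are bounded by $B$. With probability at least $1/2$, $\|\widehat f-f^*\|_{L^2}^2\le CB^2\log(2|\mathcal F|)/N$.
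\end{lemma}
\begin{proof}
Both parts are standard. Part (a) follows from Ville's inequality and $e^x\le1+x+x^2$ for $|x|\le1$. For (b), apply (a) with $t=1/(32B^2)$ and a union bound to $X=(y-f^*)^2-(y-f)^2$. This variable satisfies $|X|\le4B^2$, $\E X=-\|f-f^*\|^2$ and $\E X^2\le16B^2\|f-f^*\|^2$.
\end{proof}

\begin{lemma}[Progress at some scale]\label{lem:progress}
Let $\Sigma\succ0$ and $\zeta>0$. Let $\rho,b$ be bounded random vectors in $\R^S$ with $\rho^\top\Sigma\rho\le\zeta^2$ almost surely and $\E\ip\rho b\ge3\zeta(1+\log S)$. Put $\bC=\E\rho\rho^\top$ and $\bG=\E bb^\top$. There is $r\in[S]$ such that every $\hG$ with $0\preceq\hG\preceq\bG$ and $\tr(\bC(\bG-\hG))\le\zeta^2/r$ satisfies
\[
\log\det(\Sigma+r\hG)-\log\det\Sigma\ge r/3.
\]
\end{lemma}
\begin{proof}
Replacing $\rho$ by $\Sigma^{1/2}\rho/\zeta$ and $b$ by $\Sigma^{-1/2}b$, we may assume that $\Sigma=I$ and $\zeta=1$. Then $\tr\bC\le1$. The joint second moment matrix of $(b,\rho)$ is positive semidefinite, so $\E b\rho^\top=\bG^{1/2}M\bC^{1/2}$ for some $M$ with $\|M\|\le1$. Therefore
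\[
3(1+\log S)\le\E\ip\rho b\le\sum_{r\le S}\sigma_r(\bC^{1/2}\bG^{1/2}).
\]
Since $\sum_{r\le S}1/r\le1+\log S$, some $r$ has $\sigma_r(\bC^{1/2}\bG^{1/2})\ge3/r$. Let $j=\lceil r/3\rceil$, so that $3j-2\le r$. Weyl's inequalities for sums and products give
\begin{align*}
\frac9{r^2}\le\lambda_{3j-2}(\bC^{1/2}\bG\bC^{1/2})
&\le\lambda_{2j-1}(\bC^{1/2}\hG\bC^{1/2})+\lambda_j(\bC^{1/2}(\bG-\hG)\bC^{1/2})\\
&\le\lambda_j(\bC)\lambda_j(\hG)+\frac1{rj}\le\frac{1+r\lambda_j(\hG)}{rj}.
\end{align*}
Hence $1+r\lambda_j(\hG)\ge3$, and $\log\det(I+r\hG)\ge j\log3\ge r/3$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Put $\mu=m/q$. This is an integer, and $\mu Q=mG$. The choices in Section~\ref{sec:construction} give
\begin{equation}\label{eq:sizes}
q^k/4\le Q\le q^k/2,\qquad q^3\le4Q,\qquad k^2\le9G,\qquad k\le3\ell,\qquad\mu\ge C_0k^2\ell/9\ge k^2.
\end{equation}
We write $\E_u$ for expectation over $y\sim u^{\otimes k}$. Let $\cY_{\ne}\subset\cX^k$ be the set of tuples with $k$ distinct cells, and let $\cY_==\cX^k\setminus\cY_{\ne}$. Define
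\[
\Gamma(\chi,\chi')=\E_u\big[(\Lambda_\chi-1)(\Lambda_{\chi'}-1)\one_{\cY_{\ne}}\big].
\]
For one row $\sigma=(\sigma_1,\dots,\sigma_m)$ of a secret, let $\cB^\sigma_x=\{(i,\sigma_i(x)):i\in[m]\}$ and $\Lambda^\sigma(y)=q^{k-1}\sum_{x\in[q]}\one\{y\in(\cB_x^\sigma)^k\}$. Then $\Lambda_\chi$ is the average of $\Lambda^\sigma$ over the $G$ rows of $\chi$. For a uniformly random row,
\begin{equation}\label{eq:centered}
\E_\sigma\Lambda^\sigma(y)=1\qquad\text{for all }y\in\cY_{\ne}.
\end{equation}

\subsection{Regular Secrets}\label{app:regular}

Let $a_s=\one_{\cB_s}-1/q\in\R^{\cX}$. A secret $\chi$ is \emph{regular} if it has the following four properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=0pt]
\item $|\cB_s\cap\cB_{s'}|\le(1+1/k)\mu$ for all $s\ne s'$.
\item The matrix with columns $(a_s)_s$ has operator norm at most $\sqrt{6m}$.
\item $\E_u[(\Lambda_\chi-1)^2\one_{\cY_=}]\le10^4k^2/\mu$.
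\item $\E_{\widetilde\chi}\,\Gamma(\widetilde\chi,\chi)^2\le10^4k^4/(mG)^2$, where $\widetilde\chi$ is uniform over all secrets.
\end{enumerate}

\begin{lemma}\label{lem:regular}
A uniformly random secret is regular with probability at least $0.99$.
\end{lemma}
\begin{proof}
We show that each property fails with probability at most $10^{-3}$ when $C_0$ is large.

(R1) Sets from the same row are disjoint. For different rows, the overlap is $\mathrm{Bin}(m,1/q)$. By the Chernoff bound, the failure probability is at most $Q^2e^{-\mu/(3k^2)}$, which is small by~\eqref{eq:sizes}.

(R2) The Gram matrix of $(a_s)$ is $\sum_{i\le m}M_i$, where $M_i$ is the Gram matrix of the restrictions to cell $i$. The entry $(s,s')$ of $M_i$ is $\one\{\cB_s\text{ and }\cB_{s'}\text{ agree in cell }i\}-1/q$. The matrix of indicators consists of $q$ all-ones blocks of size $G$, so $\|M_i\|\le G$. The mean $\E M_i$ is block diagonal with $G$ blocks $I_q-\one\one^\top/q$, so $\|\sum_i\E M_i\|=m$. Lemma~\ref{lem:chernoff} bounds the failure probability by $Q2^{-6m/G}$.

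(R3) Let $y\in\cY_=$. If $y$ contains two different symbols of one cell, then $\Lambda_\chi(y)=0$. Otherwise $y$ has $j<k$ distinct symbols, all in different cells, and $\Lambda_\chi(y)$ is distributed as $(q^{k-1}/G)\,\mathrm{Bin}(G,q^{1-j})$. In that case
\[
\E_\chi\Lambda_\chi(y)^2\le q^{2(k-j)}+4q^{k-j}\le7(q^{2(k-j)}-1).
\]
Now let $j(y)$ be the number of distinct symbols of an arbitrary $y$. Exposing the entries one at a time gives $\E_uq^{2(k-j(y))}\le\prod_{i<k}(1+i/\mu)\le1+k^2/\mu$. Also $u^{\otimes k}(\cY_=)\le k^2/m$. Since $(\Lambda_\chi-1)^2\le\Lambda_\chi^2+1$, the left side of (R3) has mean at most $8k^2/\mu$. Apply Markov's inequality.

(R4) For $y,y'\in\cY_{\ne}$, let $J(y,y')=\E_\sigma[\Lambda^\sigma(y)\Lambda^\sigma(y')]$. By~\eqref{eq:centered} and the independence of the rows, two independent uniform secrets satisfy
\[
\E\,\Gamma^2=G^{-2}\,\E_{y,y'\sim u^{\otimes k}}\big[(J(y,y')-1)^2\,\one\{y,y'\in\cY_{\ne}\}\big].
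\]
Condition on the cells of $y$ and $y'$, and let $j$ be the number of cells that they share. If $j\le1$, then $J=1$. If $j\ge2$, there are three cases.
\begin{itemize}[itemsep=0pt]
\item The tuples agree in all shared cells. This has probability $q^{-j}$, and $J=q^{j-1}$.
\item They disagree in all shared cells. This has probability $(1-1/q)^j$, and $J=(1-1/q)^{1-j}$.
\item Otherwise $J=0$.
\end{itemize}
So $J$ has conditional mean $1$ and conditional second moment $q^{j-2}+(q/(q-1))^{j-2}\le2q^{j-2}$. The probability that $y,y'\in\cY_{\ne}$ and that they share $j$ cells is at most $\binom kj(k/m)^j$. Using $qk^2\le m$, we obtain
\[
G^2\,\E\,\Gamma^2\le\sum_{j\ge2}\frac{2q^{j-2}}{j!}\Big(\frac{k^2}m\Big)^j\le\frac{2k^4}{m^2}.
\]
Apply Markov's inequality again.
\end{proof}

\subsection{The Revealing Condition}

\begin{lemma}\label{lem:reveal}
If $\chi$ is regular, then $\OO^{\otimes k}$ has a left inverse of $(1\to1)$-norm at most $100Z=1/\alpha$. This remains true if we add states that always emit their own private symbols.
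\end{lemma}
\begin{proof}
Split the states into three groups: states with a private symbol, line states, and code states. For group $i$, we construct a matrix $E_i$ with rows indexed by that group and columns indexed by $\cO^k$. The product $E_i\OO^{\otimes k}$ will be the identity on group $i$ and zero on all later groups.

\emph{Group 1.} Consider the event that $y$ contains the private symbol of $s$ and no other private symbol. It has probability at least $1-e^{-1/2}>1/3$ under $s$, and probability $0$ under every other state. Let row $s$ of $E_1$ be its indicator divided by its probability under $s$. The events are disjoint, so $\|E_1\|_{1\to1}\le3$.

\emph{Group 2.} For line state $j$, match the $k$ indices $i\ne j$ with the $k$ positions of $y$. Let $z_i\in\{0,1\}$ indicate that the position matched with $i$ is not blank. Put
\[
f_j(y)=\prod_{i\ne j}\frac{z_i-t_i}{t_j-t_i}.
\]
Under line state $j'$ the $z_i$ are independent with mean $t_{j'}$, so $f_j$ has mean $\one\{j=j'\}$. Since $t_i\le1/2$, we also have $|f_j|\le|\kappa_j|$.

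Let $\mathcal K=\bigcup_s\cB_s^k$. Then $u^{\otimes k}(\mathcal K)\le Qq^{-k}\le1/2$. Row $j$ of $E_2$ equals $f_j$ outside $\cX^k$, and it equals $f_j\one\{y\notin\mathcal K\}/(1-u^{\otimes k}(\mathcal K))$ on $\cX^k$. On $\cX^k$, the function $f_j$ is constant and each $p_{j'}^{\otimes k}$ is a multiple of $u^{\otimes k}$. So this modification preserves the means under line states. The mean under any code state is now $0$. Finally, $\|E_2\|_{1\to1}\le2\sum_j|\kappa_j|\le4Z$.

\emph{Group 3.} Consider the event that $y$ lies in $\cB_s^k$ and in no other $\cB_{s'}^k$. By (R1), its probability under $s$ is at least
\[
1-(G-1)q\,(1+1/k)^kq^{-k}\ge1-e/4>1/4.
\]
Its probability under the other code states is $0$. The normalized indicators form $E_3$, and $\|E_3\|_{1\to1}\le4$.

Given $v\in\R^{\cO^k}$, define successively
\[
x_1=E_1v,\qquad x_2=E_2(v-\OO^{\otimes k}x_1),\qquad x_3=E_3\big(v-\OO^{\otimes k}(x_1+x_2)\big),
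\]
padding each $x_i$ with zeros. By the triangular structure, the linear map $v\mapsto x_1+x_2+x_3$ is a left inverse of $\OO^{\otimes k}$. Since $\|\OO^{\otimes k}\|_{1\to1}=1$, its norm is at most $3+16Z+4(4+16Z)\le100Z$.
\end{proof}

\subsection{The Exponential Moment}

\begin{lemma}\label{lem:mgf}
There is an absolute constant $c_1>0$ such that, for every regular $\chi'$ and $0\le\lambda\le c_1mG/\ell^4$,
\[
\E_\chi\exp\big(\lambda\,\Gamma(\chi,\chi')_+\big)\le1.01,
\]
where $\chi$ is uniform over all secrets.
\end{lemma}
\begin{proof}
By monotonicity we may take $\lambda=\mu Q/P$ with $P=\ell^4/c_1$. In this proof, $\cB_s$ and $a_s$ refer to $\chi'$. The variable $\lambda\Gamma$ is a sum of $G$ independent copies of
\[
Y=\frac\lambda G\,\E_u\big[(\Lambda^\sigma-1)(\Lambda_{\chi'}-1)\one_{\cY_{\ne}}\big],
\]
where $\sigma$ is a uniformly random row. By~\eqref{eq:centered} and (R4),
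\begin{equation}\label{eq:var}
\E Y=0,\qquad G\,\E Y^2=\E(\lambda\Gamma)^2\le10^4k^4/P^2.
\end{equation}

\emph{Step 1: $Y$ is convex in the overlaps.} Let $N_{xs}=|\cB_x^\sigma\cap\cB_s|\sim\mathrm{Bin}(m,1/q)$. Exactly $(N_{xs})_k$ tuples of $\cY_{\ne}$ lie in $(\cB^\sigma_x\cap\cB_s)^k$. Moreover, $\E_u[\Lambda^\sigma\one_{\cY_{\ne}}]=(m)_k/m^k$ does not depend on $\sigma$. Hence
\[
Y=\frac{\lambda}{Q^2}\,\Psi+\text{const},\qquad\Psi=\sum_{x,s}\psi(N_{xs}),\qquad\psi(N)=\mu^{-k}(N)_k.
\]
The increment $\partial\psi(N)=\psi(N+1)-\psi(N)=k\mu^{-k}(N)_{k-1}$ is nondecreasing on the nonnegative integers. Thus $\psi(N)-\psi(N')\le\partial\psi(N)(N-N')$. Put
\[
\delta_{xs}=|N_{xs}/\mu-1|,\qquad\delta=\max_{x,s}\delta_{xs}\le q-1,\qquad d_{xs}=\partial\psi(N_{xs})-\partial\psi(\mu).
\]
The second increment of $\psi$ is $k(k-1)\mu^{-k}(N)_{k-2}$, so
\begin{equation}\label{eq:d}
|d_{xs}|\le k^2\mu^{-1}(1+\delta)^{k-2}\delta_{xs}.
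\end{equation}

\emph{Step 2: the variance proxy.} Resample $\sigma_i$ as $\sigma_i'$. This decreases $N_{xs}$ by $a_s(i,\sigma_i(x))-a_s(i,\sigma_i'(x))$, and it leaves $\sum_xN_{xs}=m$ unchanged. With $f_x=\sum_sd_{xs}a_s$, convexity therefore gives
\[
\Psi-\Psi^{(i)}\le\sum_x\big(f_x(i,\sigma_i(x))-f_x(i,\sigma'_i(x))\big).
\]
By Cauchy--Schwarz, $(\Psi-\Psi^{(i)})_+^2\le2q\sum_{x,z}f_x(i,z)^2$. By (R2), the sum of these bounds over $i$ is at most $12qm\sum_{x,s}d_{xs}^2$. Using~\eqref{eq:d}, the quantity $\mathcal V$ of Lemma~\ref{lem:es} for $Y$ satisfies
\begin{equation}\label{eq:V}
\mathcal V\le\frac{12k^4q^2\mu}{Q^2P^2}\,(1+\delta)^{2k-4}\sum_{x,s}\delta_{xs}^2.
\end{equation}
We claim that
\begin{equation}\label{eq:VR}
\mathcal V\le Ck^6R/P^2,\qquad\text{where }R=\mu\delta^2/(1+\delta).
\end{equation}
Suppose first that $\delta\le1/k$. Then $(1+\delta)^{2k-4}\le e^2$ and $\sum\delta_{xs}^2\le qQ\delta^2$. Since $q^3\le4Q$, \eqref{eq:V} gives $\mathcal V\le Ck^4\mu\delta^2/P^2$, which implies~\eqref{eq:VR}.

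Suppose next that $\delta>1/k$. We have $\delta_{xs}=|\ip{\one_{\cB_x^\sigma}}{a_s}|/\mu$, so (R2) gives $\sum_{x,s}\delta_{xs}^2\le q\cdot6m^2/\mu^2=6q^3$. Furthermore,
\[
q^5(1+\delta)^{2k-4}\le16Q^2(1+\delta).
\]
For $k\ge3$ this follows from $1+\delta\le q$ and $q^k\le4Q$, and for $k=q=2$ it is immediate. Hence $\mathcal V\le Ck^4\mu(1+\delta)/P^2$. This implies~\eqref{eq:VR}, because $(1+\delta)/\delta\le k+1$.

\emph{Step 3: the upper tail.} Bernstein's inequality gives $\PP(\delta_{xs}\ge z)\le2\exp(-\mu z^2/(2+2z))$. Thus $\PP(R\ge z)\le2qQe^{-z/2}$, and $\E e^{R/4}\le1+2qQ\le e^{2\ell}$. Take $t=cP/k^3$, with $c$ small enough that $2t^2\mathcal V\le R/4$ by~\eqref{eq:VR}. Lemma~\ref{lem:es} then gives $\E e^{tY}\le e^{2\ell}$. By~\eqref{eq:sizes} we have $t\ge c\ell/(27c_1)$, which exceeds $1$ for small $c_1$. Hence
\[
G\,\E[e^Y\one\{Y>1\}]\le G\,e^{1-t}\,\E e^{tY}\le e^{1+3\ell-t}.
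\]

\emph{Step 4: conclusion.} For all real $z$, we have $e^z\le1+z+z^2+e^z\one\{z>1\}$ and $e^{z_+}\le e^z+|z|$. Combining these with~\eqref{eq:var},
\[
\E e^{\lambda\Gamma_+}\le(\E e^Y)^G+\E|\lambda\Gamma|\le\exp\Big(\frac{10^4k^4}{P^2}+e^{1+3\ell-t}\Big)+\frac{100k^2}P.
\]
Since $k\le3\ell$ and $\ell\ge1$, the right side is at most $1.01$ when $c_1$ is a small enough absolute constant.
\end{proof}

\subsection{Testing One Door}

Let $M$ be the law of the $k$-tuple of a uniformly random mask state, and let $P_0=\omega P_-+M/L$. After an ordinary door, the $L$ tuples of the lock have law $W_0=P_0^{\otimes L}$. Let $W_\chi$ be their law when the agent uses the special door and plays the password.

\begin{lemma}\label{lem:test}
Let $\chi$ be uniform over regular secrets. There is an absolute constant $c_2>0$ such that, under the assumptions of Proposition~\ref{prop:main}, every integer $N\le c_2mG/(\ell^4\alpha^2\eps^2)$ satisfies
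\[
D_{\rm TV}\big(\E_\chi W_\chi^{\otimes N},W_0^{\otimes N}\big)\le0.1.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: simplifying the masks.} On $\cX$, mask state $b$ has density $1-\frac1k+\frac Q{2k}\one\{\text{block }b\}$ with respect to $u$. We have $(1-1/k)^k\ge1/4$, and every tuple of $\cY_=$ has two entries in one block. Therefore
\[
M\ \ge\ M_1:=\Big(\frac14\one_{\cY_{\ne}}+\frac{Q}{16k^2}\one_{\cY_=}\Big)u^{\otimes k}.
\]
Replace $M$ by the law that equals $M_1$ on $\cX^k$ and puts its remaining mass on a new point $*$. The original laws are recovered by replacing each $*$ with an independent draw from $M-M_1$, normalized. This operation does not depend on $\chi$, and it cannot increase total variation. So it suffices to treat the modified laws, for which we keep the same names. Now $P_0/u^{\otimes k}$ equals a constant $\beta_{\ne}\ge1/(4L)$ on $\cY_{\ne}$, and a constant $\beta_=\ge Q/(16k^2L)$ on $\cY_=$.

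\emph{Step 2: one lock step.} For signed measures, write $\ip{P}{P'}=\sum_yP(y)P'(y)/P_0(y)$. For regular $\chi,\chi'$, let $z=\ip{P_+^\chi-P_-}{P_+^{\chi'}-P_-}$. By~\eqref{eq:signal}, Cauchy--Schwarz and (R3),
\begin{equation}\label{eq:z}
\Big|z-\frac{\Gamma(\chi,\chi')}{Z^2\beta_{\ne}}\Big|\le\frac{10^4k^2}{Z^2\mu\beta_=}\le\frac{CL}{Z^2}\cdot\frac{k^4}{mG}.
\end{equation}
By (R1), $\E_u\Lambda_\chi^2\le q^k/Q+e\le7$, so $|\Gamma|\le7$. Also $k^4\le CmG$ by~\eqref{eq:sizes}. Hence $|z|\le CL/Z^2\le1/L$, where the last step uses $\alpha\le c/H$.

\emph{Step 3: the whole lock.} Let $W^{(j)}$ be the law of $j$ consecutive tuples, when the first state is drawn from $\nu_1$ and the actions are correct. Then
\[
W^{(j)}=\omega P_+^\chi\otimes W^{(j-1)}+L^{-1}M\otimes P_0^{\otimes(j-1)},\qquad W_\chi=(1-\eta)W_0+\eta W^{(L)}.
\]
Unrolling this recursion gives
\[
W_\chi-W_0=\eta\sum_{l=1}^L(\omega P_+^\chi)^{\otimes(l-1)}\otimes\omega(P_+^\chi-P_-)\otimes P_0^{\otimes(L-l)}.
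\]
Terms with different $l$ are orthogonal in the product inner product, because $P_+^\chi-P_-$ has total mass zero. Let $x=\ip{\omega P_+^\chi}{\omega P_+^{\chi'}}$. From $0\le\omega P_+^\chi\le P_0+\omega(P_+^\chi-P_-)$ we get $0\le x\le1+\omega^2z\le1+1/L$. Therefore
\[
\ip{W_\chi-W_0}{W_{\chi'}-W_0}=\eta^2\omega^2z\sum_{l=1}^Lx^{l-1}\le e\,\eta^2L\,z_+.
\]

\emph{Step 4: $N$ visits.} Put $\lambda=4eN\eta^2L^2/Z^2\le CN\alpha^2\eps^2$. By~\eqref{eq:z}, the second moment of the likelihood ratio of $\E_\chi W_\chi^{\otimes N}$ to $W_0^{\otimes N}$ is
\[
\E_{\chi,\chi'}\big(1+\ip{W_\chi-W_0}{W_{\chi'}-W_0}\big)^N\le\exp\Big(\frac{C\lambda k^4}{mG}\Big)\,\E_{\chi,\chi'}e^{\lambda\Gamma(\chi,\chi')_+},
\]
where $\chi,\chi'$ are independent uniform regular secrets. For small $c_2$, the first factor is at most $1.01$ because $k\le3\ell$. The second factor is at most $1.01/0.99$ by Lemmas~\ref{lem:regular} and~\ref{lem:mgf}. So the chi-square divergence is at most $0.04$, and the total variation distance is at most $\frac12\sqrt{0.04}=0.1$.
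\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

The assumptions give $Z\ge8^k$ and $\eta\le1$, and they leave at least $H/3$ steps after the lock. So the instances are well defined. They are $(\alpha,k)$-MO-revealing by Lemma~\ref{lem:reveal}.

The optimal policy uses door $e$ and plays $w$. Its value is $V^*\ge\eta\omega^LH/3\ge3\eps$. A policy that uses door $e$ with probability $p$ has value at most $pV^*$. Say that a policy \emph{favors} a door if it uses that door with probability at least $2/3$. Every $\eps$-optimal policy favors $e$. A policy favors at most one door, and this notion does not depend on the instance, since all instances share the tree.

Let $N=\lfloor c_2mG/(\ell^4\alpha^2\eps^2)\rfloor$, and suppose that an algorithm uses $T\le0.1\min\{DA(N+1),A^L\}$ episodes. Let $\mathcal E_{e,w}$ be the event that it uses door $e$ at most $N$ times, never plays the whole sequence $w$ in the lock, and returns a policy that does not favor $e$.

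Let $\PP_0$ be the law of the interaction in the null model $\eta=0$. Live states are never visited in this model, so $\PP_0$ does not depend on $(e,w,\chi)$. Averaging over $(e,w)$ shows that some pair satisfies
\[
\PP_0(\mathcal E_{e,w})\ge1-\frac T{DA(N+1)}-\frac T{A^L}-\frac1{DA}\ge0.55.
\]
Fix this pair. Given $N$ input sequences of $L$ tuples each, we simulate the interaction as follows. At each use of door $e$, take the next input sequence. Show its $l$-th tuple at lock step $l$ as long as the earlier lock actions of the episode match $w$. In all other cases, and after all other doors, show fresh draws from $P_0$. End every episode in $\mathsf{lose}$. Abort if the algorithm uses $e$ more than $N$ times or plays all of $w$.

In the real model, after a wrong action, all later lock states are independent draws from $\nu_0$ and the episode ends in $\mathsf{lose}$. So, until it aborts, the simulation reproduces the null model on input $W_0^{\otimes N}$, and it reproduces instance $(e,w,\chi)$ on input $W_\chi^{\otimes N}$. No abort occurs on $\mathcal E_{e,w}$. Lemma~\ref{lem:test} therefore gives $\E_\chi\PP_{e,w,\chi}(\mathcal E_{e,w})\ge0.45$. For some regular $\chi$, the algorithm thus fails with probability greater than $1/4$. \qed

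\subsection{Proof of Theorem~\ref{thm:tab} and Theorem~\ref{thm:lr}}

\emph{Theorem~\ref{thm:tab}.} If $k=2$, take $q=2$. If $k\ge3$, take $q=\lfloor(S/4)^{1/k}\rfloor$. In that case $q\ge k$, so $q^k\ge(q+1)^k/e\ge S/(4e)$. In both cases,
\[
2Q\le S/4,\qquad q\le S^{1/k},\qquad q^{k-2}\ge S^{1-2/k}/(4e).
\]
Let $D$ be the power of two in $(S/16,S/8]$. Let $m$ be the largest multiple of $Q$ with $mq\le O/2$. The assumption on $O$ gives $m\ge C_0Q\ell$ and $mq\ge O/4$. The instances have at most $S$ states. We pad them to exactly $S$ states with unreachable states that emit private symbols. They then use at most $mq+S+1\le O$ observations, and we add unused symbols. Now
\[
DA\cdot mG\ge DA\cdot mq\cdot q^{k-2}/4\ge cS^{2-2/k}AO,\qquad\ell\le\log S.
\]
By the assumption on $H$, Proposition~\ref{prop:main} applies and $A^L\ge S^2AO/(\alpha\eps)^2$. This proves the theorem. \qed

\emph{Theorem~\ref{thm:lr}.} Take $q=2$, so that $\ell\le k$ and $GQ\ell\le8^k$. Let $D$ be the power of two in $(d/2,d]$. Let $m$ be the largest multiple of $Q$ with $mG\le\log\mathcal N$. The assumptions give $m\ge C_0Q\ell$ and $mG\ge\frac12\log\mathcal N$. They also imply that the family has at most $DA^{L+1}2^{mG}\le\mathcal N$ members, and that $A^L\ge dA\log\mathcal N/(\alpha\eps)^2$. Apply Proposition~\ref{prop:main}. \qed

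\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Parameters and Discretization}\label{app:setup}

We show that the output is $3\eps$-optimal with probability at least $0.96$. The theorem follows by rescaling $\eps$. Let $\iota=\log(3kHSAO/(\alpha\eps))$. For a large constant $C_1$ and a larger constant $C_2$, set
\[
\zeta=\frac{\eps}{3(H+1)(1+\log S)},\qquad\lambda=\frac{\zeta^2}{2S^2B^2},\qquad K=\lceil C_1HS\iota\rceil,
\]
\[
\beta=C_2AB^2(SO+KS)\iota,\qquad n=\lceil4H\beta/\zeta^2\rceil.
\]
The expected number of episodes is at most
\[
\overline T=3(H+1)Kn(1+\log S)=\tO\big(\poly(H)\,S^2A(S+O)/(\alpha^2\eps^2)\big).
\]
We stop the algorithm if it is about to exceed $100\overline T$ episodes. This happens with probability at most $0.01$.

Measure the distance between kernels by the largest $\ell_1$ distance between corresponding columns. Take a $\gamma$-net of the $(\alpha,k)$-MO-revealing emission matrices that consists of such matrices, and a $\gamma$-net of the transition kernels. By the usual packing bound, their sizes can be taken to be at most $(3/\gamma)^{SO}$ and $(3/\gamma)^{S^2A}$. Let $\Theta^1$ consist of all models whose kernels lie in these nets. Set $\gamma=\eps/(10^4(k+1)H^2\overline T)$, so that $\log(3/\gamma)\le C(\iota+\log C_2)$.

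Under any policy, one episode of the true model and one episode of its nearest net model differ by at most $(k+1)H\gamma$ in total variation. So the two complete interactions differ by at most $0.01$, and the value of any policy differs by at most $\eps$. It therefore suffices to prove the following statement: if $\theta^*\in\Theta^1$, then the algorithm without the stopping rule returns an $\eps$-optimal policy with probability at least $0.98$.

From now on we assume $\theta^*\in\Theta^1$, and we write $\rho_{\theta,\xi}=\rho^{\theta^*}_{\theta,\xi}$ and $b=b^{\theta^*}$.

\subsection{Value Decomposition}

\begin{lemma}\label{lem:telescope}
For every $\theta\in\Theta^1$ and every deterministic policy $\pi$,
\[
V_\theta(\pi)-V_{\theta^*}(\pi)=\sum_{h=0}^H\E^\pi_{\theta^*}\big\langle\rho_{\theta,\xi_h^{\theta,\pi}(\tau_{h-1})},\,b(\tau_{h-1})\big\rangle.
\]
\end{lemma}
\begin{proof}
Let $Z_h=g_h^\theta[V_h^{\theta,\pi}(\tau_{h-1},\cdot)](y_h)$, so that $Z_0=V_\theta(\pi)$ and $Z_{H+1}=0$. For $\xi=\xi_h^{\theta,\pi}(\tau_{h-1})$, the Bellman equation in model $\theta$ reads $v_{\theta,\xi}=V_h^{\theta,\pi}(\tau_{h-1},\cdot)$. Along a trajectory of $\pi$ we therefore have $F_{\theta,\xi}=Z_h-r_h(o_h)-Z_{h+1}$. By the Markov property, its conditional mean given $\tau_{h-1}$ is $\ip{\rho_{\theta,\xi}}{b(\tau_{h-1})}$. Now sum over $h$.
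\end{proof}

\subsection{The Confidence Sets}

Fix $t$ and $h$, and write $\phi=\phi_h^t$. With expectations taken over a fresh history $\tau_{h-1}$ of $\pi^t$, define
\[
\bG_h^t=\E bb^\top,\qquad\hG_h^t=\E[b\phi^\top]\big(\E[\phi\phi^\top]+\lambda I\big)^{-1}\E[\phi b^\top],\qquad\Sigma_h^t=\lambda I+\sum_{i<t}R_i\hG_h^i.
\]
These matrices appear only in the analysis. For every $\rho\in\R^S$, the ridge regression formula gives
\begin{equation}\label{eq:ridge}
\rho^\top(\bG_h^t-\hG_h^t)\rho=\min_z\Big\{\E\big(\ip\rho b-\ip z\phi\big)^2+\lambda\|z\|_2^2\Big\}.
\end{equation}
In particular, $0\preceq\hG_h^t\preceq\bG_h^t$.

\begin{lemma}\label{lem:conf}
With probability at least $0.99$, the following hold for all $t\le K$. First, $\theta^*\in\Theta^t$. Second, $\rho_{\theta,\xi}^\top\Sigma_h^t\rho_{\theta,\xi}\le\zeta^2$ for all $\theta\in\Theta^t$, all $h$ and all local tests $\xi$ at step $h$.
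\end{lemma}
\begin{proof}
Let $X$ denote a summand of~\eqref{eq:conf}. The objects $\pi^i$, $R_i$ and $\phi_h^i$ are fixed before $\cD_h^i$ is drawn. Below, $\E$ denotes the expectation over one episode of $\cD_h^i$ given the past. The event $a_h=a_\xi(o_h)$ has conditional probability $1/A$ given $(\tau_{h-1},s_h,y_h)$. Hence
\[
|X|\le3AB^2,\qquad\E X^2\le9AB^2\,\E w_i^2.
\]
For fixed $h,\theta,\xi$ and $z_1,\dots,z_K$, apply Lemma~\ref{lem:freedman}(a) with parameter $1/(18AB^2)$. With probability at least $1-\delta$, at the end of every round,
\[
\Big|\sum(X-\E X)\Big|\le\frac12\sum\E w_i^2+18AB^2\log(2/\delta).
\]

The summand depends on $(\theta,\xi)$ only through the emissions of $\theta$ at steps $h$ and $h+1$, the vector $v_{\theta,\xi}\in[0,H]^S$, and the maps $a_\xi$ and $U_\xi$. In particular, the transitions of $\theta$ enter only through $S$ numbers. The bounds above remain valid if we treat $v=v_{\theta,\xi}$ as a free parameter.

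There are at most $(3/\gamma)^{2SO}A^O$ choices of the emissions and of $a_\xi$. The remaining parameters $(v,U_\xi,z_1,\dots,z_K)$ range over a set of dimension $S+SO+KS$. The diameter of this set, and the Lipschitz constants of both sides of the last display, are polynomial in $K,S,O,A,n,B$ and $1/\lambda$. So a net of log-cardinality $C(SO+KS)(\iota+\log C_2)$ approximates both sides within $1$. For large $C_2$, a union bound shows that with probability at least $0.99$,
\begin{equation}\label{eq:uniform}
\Big|\sum(X-\E X)\Big|\le\frac12\sum\E w_i^2+\beta
\end{equation}
holds for all rounds and all $h,\theta,\xi,z_1,\dots,z_K$. We work on this event.

Write $\rho=\rho_{\theta,\xi}$ and $f=\ip\rho{b(\tau_{h-1})}$. Then $\E X=2\E[w_if]-\frac12\E w_i^2$. For $\theta=\theta^*$ we have $f=0$, so~\eqref{eq:uniform} gives $\sum X\le\beta$. This proves the first claim.

For $\theta\in\Theta^t$, combining~\eqref{eq:conf} and~\eqref{eq:uniform} gives
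\[
\sum_{i<t}R_in\,\E[2w_if-w_i^2]\le2\beta.
\]
Let $z_i$ be the minimizer in~\eqref{eq:ridge} for round $i$. Comparison with $z=0$ shows that $\lambda\|z_i\|_2^2\le B^2$, so $z_i$ is admissible. Since $|f|\le B$, clipping does not increase the distance to $f$. Hence
\[
\E[2w_if-w_i^2]=\E f^2-\E(f-w_i)^2\ge\rho^\top\hG_h^i\rho.
\]
We conclude that $\rho^\top\Sigma_h^t\rho\le\lambda SB^2+2\beta/n\le\zeta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Call round $t$ \emph{informative} if $V_{\theta^t}(\pi^t)-V_{\theta^*}(\pi^t)>\eps$ and $\rho_{\theta^t,\xi}^\top\Sigma_h^t\rho_{\theta^t,\xi}\le\zeta^2$ for all $h$ and $\xi$. Whether a round is informative is determined before $R_t$ is drawn. On the event of Lemma~\ref{lem:conf}, optimism implies that every round whose policy is not $\eps$-optimal is informative.

Condition on the past of an informative round $t$. For a history $\tau$ at step $h$, write $\rho(\tau)=\rho_{\theta^t,\xi}$ with $\xi=\xi_h^{\theta^t,\pi^t}(\tau)$. By Lemma~\ref{lem:telescope}, some step $h$ has
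\[
\E\ip{\rho(\tau)}{b(\tau)}\ge\frac{\eps}{H+1}=3\zeta(1+\log S).
\]
Apply Lemma~\ref{lem:progress} with $\Sigma=\Sigma_h^t$, $\bC=\E\rho(\tau)\rho(\tau)^\top$ and $\bG=\bG_h^t$. It yields a scale $r$, which is also determined before $R_t$ is drawn. With probability $1/r$ we have $R_t\ge r$. Condition on such a value of $R_t$.

In step 2 of the algorithm, the covariates are pairs $(\tau',\tau)$ of independent histories of $\pi^t$. The regression function is $\ip{\rho(\tau')}{b(\tau)}$, which is the member $\theta'=\theta^*$ of the class. We have $\log|\Theta^1|\le H(S^2A+SO)\log(3/\gamma)$. By Lemma~\ref{lem:freedman}(b) and the choice of $n$, with probability at least $1/2$,
\[
\E_{\tau',\tau}\Big(\ip{\rho(\tau')}{b(\tau)}-\ip{\rho^{\widehat\theta}_{\theta^t,\xi'}}{\phi_h^t(\tau)}\Big)^2\le\frac{CB^2\log(2|\Theta^1|)}{R_tn}\le\frac{\zeta^2}{2r}.
\]
For each $\tau'$, use~\eqref{eq:ridge} with $\rho=\rho(\tau')$ and the competitor $z=\rho^{\widehat\theta}_{\theta^t,\xi'}\in[-B,B]^S$. Averaging over $\tau'$ gives
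\[
\tr\big(\bC(\bG_h^t-\hG_h^t)\big)\le\frac{\zeta^2}{2r}+\lambda SB^2\le\frac{\zeta^2}r.
\]
Lemma~\ref{lem:progress} and $R_t\ge r$ now give $\log\det\Sigma_h^{t+1}-\log\det\Sigma_h^t\ge r/3$.

Consider the potential $\sum_h\log\det(\Sigma_h^t/\lambda)$. It starts at $0$ and never decreases. In an informative round, its conditional expected increase is at least $\frac1r\cdot\frac12\cdot\frac r3=\frac16$. Since $\tr\hG_h^i\le1$ and $R_i\le S$, it never exceeds $(H+1)S\log(1+K/\lambda)$. For large $C_1$, the expected number of informative rounds is therefore at most
\[
6(H+1)S\log(1+K/\lambda)\le K/100.
\]
So a uniformly random round is informative with probability at most $0.01$. Together with Lemma~\ref{lem:conf}, the output is $\eps$-optimal with probability at least $0.98$, as Appendix~\ref{app:setup} requires.

To reach confidence $1-\delta$, run the algorithm $C\log(2/\delta)$ times. Estimate the value of each output within $\eps$ from $CH^2\eps^{-2}\log(2/\delta)$ further episodes, and return the best one. \qed

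\end{document}
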